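# Stable Data Sharing Beyond Top Agents and Limited Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that cannot sell their data can often still exchange it. Rasouli and Jordan (2021) model such exchange as a network formation game in which each agent cares only about its own partners. They prove that a strongly stable outcome exists if all agents rank partners identically (the *top agent property*) and all have *limited complementarity*. We weaken both assumptions. Each agent may have its own ranking, and limited complementarity may be waived on a final segment of that ranking, called the *tail*. We prove that given rankings and tails guarantee a strongly stable outcome if and only if they contain no *ring*. Without rings, the *ordered reply* algorithm finds such an outcome for $N$ agents in time $O(N^2)$, which is optimal among deterministic comparison algorithms. In particular, under the top agent property an agent needs limited complementarity only toward agents ranked above itself. We then replace rankings by arbitrary relations recording which partners can affect, or compensate for, which others. For preferences that respect these relations and a condition on ties, existence is guaranteed if and only if the relations contain no *circuit*. For this more general result we do not obtain a polynomial algorithm.

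## 1 Introduction

The quality of a learned model often depends on data held by someone else. When regulation or the difficulty of valuation rules out payment, two parties can instead give each other access to their data. Such agreements have privacy and communication costs, so each party is selective. A network of agreements is *strongly stable* if no group can gain by signing new agreements among its members and cancelling old ones.

Consider hospitals exchanging patient records. A pediatric hospital and a cancer center are unlikely to agree on whose records are most useful. A large hospital may also pay a set-up cost before it can work with small clinics, so that several clinics are worth having although no single one is. The first feature is disagreement about partners, and the second is complementarity among them.

Proposition 3.1 of Rasouli and Jordan (2021) finds a strongly stable network in time $O(N^2)$, but excludes both features. It requires a common ranking of partners. It also requires that whenever adding a partner is harmful, so is adding any group of partners ranked no higher.

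Our first problem is to determine how far these assumptions can be relaxed. We give each agent its own ranking and exempt a tail of that ranking from limited complementarity. A ring is a cycle of agents in which each one either ranks its predecessor above its successor or has its successor in its tail. Theorem 3.1 shows that the absence of rings is necessary and sufficient for every profile with the given rankings and tails to have a strongly stable outcome. The running time remains $O(N^2)$.

The result of Rasouli and Jordan is the case of identical rankings and empty tails. Even with the common ranking $1,\dots,N$, our theorem is stronger. The requirement on agent $k$ at partner $j$ can be dropped simultaneously for all $j>k$. It cannot be dropped for even one pair with $j<k<N$.

Our second problem concerns agents who have no ranking, for example because the value of a dataset depends on what it is combined with. We isolate the three properties of preferences that the first proof uses, and state them for an arbitrary dependence relation. Under these properties, Theorem 4.1 shows that existence is guaranteed exactly when there is no circuit, that is, no closed chain of dependence using each link at most once. Proposition 4.6 shows that none of the three properties can be relaxed, even for a single agent.

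Section 2 discusses earlier work. Section 3 treats agents with rankings, Section 4 treats general dependence relations, and Section 5 concludes.

## 2 Related Work

We discuss three lines of work and then the origins of our methods.

*Data markets:* We use the model and stability notion of Rasouli and Jordan (2021), whose Proposition 3.1 is the closest earlier result. Later papers study balanced or fair exchange (Bhaskara et al., 2024; Akrami and Chaudhury, 2026) and incentives to collect data (Hakim et al., 2026), in different models. In particular, core stability considers coalitions that leave the market, whereas our coalitions may keep their links to outsiders.

*Coalitional stability:* Strong stability in our sense is that of Jackson and van den Nouweland (2005). It can fail in many-to-many markets (Konishi and Ünver, 2006), and even the strong core can be empty under lexicographic preferences (Biró and Csáji, 2022). Many positive results restrict the permitted deviations. Setwise stability requires the deviators' new bundles to be individually rational (Echenique and Oviedo, 2006; Huang, 2023, 2026). Full stability considers strengthening one link at a time (Castera et al., 2026). We impose neither restriction.

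*Acyclicity and complementarity:* With empty tails, our rings are the familiar preference cycles of the roommates problem (Chung, 2000). Their absence gives a unique pairwise stable matching with quotas (Gai et al., 2007); see also Abraham et al. (2008) on globally ranked pairs and Romero-Medina and Triossi (2021) on two-sided markets. For empty tails, the positive half of Theorem 3.1 therefore combines a known condition with the preferences of Rasouli and Jordan.

Bando and Hirai (2021) characterize the market structures that guarantee stability under unrestricted preferences, using acyclicity of the feasible partnerships themselves. Our conditions allow every pair to be feasible. Huang (2021) uses one-directional substitution and complementarity in many-to-one markets. To our knowledge, the characterizations of strong stability in Theorems 3.1 and 4.1 have not appeared before.

*Methods:* Describing an outcome by menus of available partners follows Adachi (2000) and Fleiner (2003). Our dependence relations resemble the parent relation of CP-nets (Boutilier et al., 2004). The induction in Lemma 4.3 is modeled on the least-index method for linear complementarity problems (Murty, 1974). The proofs below are self-contained.

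## 3 Sharing with Individual Rankings: The Ring Condition

We first state the model and then characterize the rankings and tails that guarantee stability.

### 3.1 Model

Let $V=\{1,\dots,N\}$ be the set of agents and let $V_k=V\setminus\{k\}$. An outcome is a simple undirected graph $G$ on $V$, whose links are agreements to exchange data. Let $S_k\subseteq V_k$ be the set of neighbors of $k$. Agent $k$ cares only about $S_k$, and has a complete and transitive preference $\succeq_k$ over subsets of $V_k$. Ties are allowed. We write $S+j$ for $S\cup\{j\}$.

**Definition 3.1 (Stable Outcome).** A coalition $A$ *blocks* $G$ through $G'$ if:

- every added link has both ends in $A$;
- every removed link has an end in $A$;
- $S'_k\succeq_k S_k$ for all $k\in A$, strictly for at least one.

An outcome is *strongly stable*, or simply *stable*, if no coalition blocks it.

**Definition 3.2 (Ranking).** A ranking for $k$ is a linear order on $V_k$. The preference $\succeq_k$ *follows* it if $S+i\succ_k S+j$ whenever $i,j\notin S$ and $i$ is ranked above $j$. The *top agent property* holds if all preferences follow the order $1,2,\dots,N$, with $1$ highest.

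**Definition 3.3 (Limited Complementarity).** Agent $k$ has *limited complementarity at $j$* if, whenever $S\succ_k S+j$, we have $S\succ_k S\cup T$ for every nonempty $T\subseteq V_k\setminus S$ with no member ranked above $j$.

Rasouli and Jordan assume the top agent property and limited complementarity for every $k$ at every $j$. We use the following larger class.

**Definition 3.4 (Admissible Profile).** Fix for each $k$ a ranking and a *tail* $F_k$. The tail is a final segment of the ranking, possibly empty or all of $V_k$. The rest of $V_k$ is the *head*. A profile is *admissible* if each agent's preference follows its ranking and has limited complementarity at every member of its head.

For distinct $i,j\in V_k$, write
$$
i\to_k j\quad\text{if $k$ ranks $i$ above $j$, or $j\in F_k$.}\tag{1}
$$
Let $r_k(j)$ be the position of $j$ in the ranking when $j$ is in the head, and let $r_k(j)=N$ otherwise. For distinct $i,j$, relation (1) says that $r_k(i)\le r_k(j)$.

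**Definition 3.5 (Closed Walks, Circuits and Rings).** A *closed walk* is a sequence $v_1,\dots,v_L$, indexed modulo $L$, such that $v_{t-1}\to_{v_t}v_{t+1}$ for all $t$. It is a *circuit* if the $L$ unordered pairs $\{v_t,v_{t+1}\}$ are distinct. It is a *ring* if the $L$ agents are distinct.

Any three consecutive agents of a closed walk are distinct, so $L\ge3$.

### 3.2 Existence of stable outcomes

As in Rasouli and Jordan (2021), one comparison of two sets by an agent counts as one step. The rankings and tails are given.

**Theorem 3.1.** *Fix the rankings and tails.*

*(i) If there is no ring, every admissible profile has a stable outcome, and one can be found in time $O(N^2)$.*

*(ii) If there is a ring, some admissible profile has no stable outcome.*

**Proof of (i).** We construct an algorithm, using four lemmas. The first describes how an agent chooses from a *menu* $X\subseteq V_k$ of available partners.

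**Lemma 3.2.** *In an admissible profile, every agent $k$ has the following properties.*

- **(P0)** *Every menu $X$ has a best subset $C_k(X)$ that contains all other best subsets of $X$.*
- **(P1)** *If $j\in C_k(X)$ and $j\in Y\setminus C_k(Y)$, then some $i$ lying in exactly one of $X,Y$ has $i\to_k j$.*
- **(P2)** *If $j\in X\setminus C_k(X)$, $j\in T$ and $T\succeq_k C_k(X)$, then some $i\in T\setminus X$ has $i\to_k j$.*

*Proof.* Let the prefix $P_s$ consist of the $s$ highest-ranked members of $X$. Any other $s$-element subset of $X$ can be turned into $P_s$ by strictly improving replacements. All best subsets are therefore prefixes, and the longest one satisfies (P0).

Suppose $j\in F_k$, so that $i\to_k j$ for all $i\in V_k\setminus\{j\}$. In (P1), the menus differ and both contain $j$, which supplies $i$. In (P2), if $T\subseteq X$, then $T$ is a best subset containing $j$, contrary to (P0). So any $i\in T\setminus X$ will do.

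Now suppose $j$ is in the head and is the $s$-th member of $X$. If $P_0\preceq_k\dots\preceq_k P_s$, the longest best prefix contains $j$. Otherwise, take the first $t<s$ with $P_t\succ_k P_{t+1}$. The $(t+1)$-th member of $X$ is in the head. By limited complementarity, $P_t$ is strictly better than every longer prefix, so $C_k(X)=P_t$. Hence
$$
j\in C_k(X)\iff P_0\preceq_k P_1\preceq_k\dots\preceq_k P_s.\tag{2}
$$
This test involves only $j$ and the members of $X$ ranked above it, which proves (P1).

For (P2), suppose no member of $T\setminus X$ is ranked above $j$. Then $X\cup T$ has the same first $s$ members as $X$, so $C_k(X\cup T)=P_t=C_k(X)$. Thus $T$ is a best subset of $X\cup T$, and (P0) gives $T\subseteq P_t$. This contradicts $j\in T$. ∎

Property (P0) immediately implies
$$
C_k(X)\subseteq Y\subseteq X\ \Longrightarrow\ C_k(Y)=C_k(X).\tag{3}
$$

Call a nonempty set $D$ of ordered pairs *self-supporting* if for each $(k,j)\in D$ there is $(i,k)\in D$ with $i\to_k j$.

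**Lemma 3.3.** *If a self-supporting set $D$ exists, there is a closed walk. If $D$ contains no pair together with its reverse, there is a circuit.*

*Proof.* Pass repeatedly from $(k,j)$ to a pair $(i,k)$ supporting it, until a pair repeats. The resulting cycle, read backward, is a closed walk whose steps $(v_t,v_{t+1})$ are distinct members of $D$. If no two steps are reverses, their unordered pairs are distinct. ∎

**Lemma 3.4.** *For relation (1), every shortest closed walk is a ring.*

*Proof.* Otherwise choose $s<t<s+L$ with $v_s=v_t=k$ and $t-s$ minimal. Then $t-s\ge3$ and $v_{t-1}\ne v_{s+1}$. If $r_k(v_{t-1})\le r_k(v_{s+1})$, then $v_s,\dots,v_{t-1}$ is a shorter closed walk. If not, then
$$
r_k(v_{s-1})\le r_k(v_{s+1})<r_k(v_{t-1})\le r_k(v_{t+1}).
$$
Thus $v_{s-1}\to_k v_{t+1}$, and $v_t,\dots,v_{s+L-1}$ is a shorter closed walk. ∎

Call menus $(X_k)_{k\in V}$ *consistent* if, for all $j\ne k$:

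- **(M1)** $k\notin X_j$ implies $j\notin C_k(X_k+j)$;
- **(M2)** $k\in X_j$ and $j\in X_k$ imply $j\in C_k(X_k)$.

Their *graph* links two agents when each is in the other's menu.

**Lemma 3.5.** *Assume (P0) and (P2). If the graph $G$ of consistent menus is blocked through $G'$, then*
$$
D=\{(k,j):\{k,j\}\in G',\ k\notin X_j\}
$$
*is self-supporting.*

*Proof.* By (M1) and (M2), $S_k=C_k(X_k)$ for all $k$. An agent $j$ who strictly gains must therefore have $S'_j\not\subseteq X_j$, so $D$ is nonempty.

Let $(k,j)\in D$. The link $\{k,j\}$ is new, so $k$ is in the coalition. By (M1) and (3),
$$
S'_k\succeq_k C_k(X_k)=C_k(X_k+j).
$$
Apply (P2) to the menu $X_k+j$ and the set $T=S'_k$. It gives $i\in S'_k\setminus X_k$ with $i\to_k j$. Then $(i,k)\in D$. ∎

We now define the *ordered reply* algorithm. Each agent gives one reply, yes or no, to each other agent. Let $X_k$ be the set of agents who have so far said yes to $k$. Agent $k$ is *ready* for $j$ once it has heard from every $i$ with $i\to_k j$. While some $k$ is ready for an agent $j$ it has not answered, it replies as follows.

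1. If $j\in F_k$ and $j$ has already said no to $k$, then $k$ says yes. This creates no link and saves a computation.
2. Otherwise, $k$ says yes exactly when $j\in C_k(X_k+j)$.

Each agent answers its head in ranking order. This is possible because readiness for a head member implies readiness for all higher ones. The output is the graph of the final menus.

*Correctness.* If the algorithm stopped with unanswered pairs, those pairs would form a self-supporting set. Lemmas 3.3 and 3.4 would then give a ring. So all replies are given.

When $k$ answers $j$, its menu already agrees with its final menu on every $i$ with $i\to_k j$. By (P1), a reply under rule 2 is also the correct reply for the final menu. Every no comes from rule 2, which gives (M1). If two agents both say yes, both used rule 2, which gives (M2). The final menus are thus consistent. A block would give a ring by Lemmas 3.5, 3.3 and 3.4, so the output is stable.

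*Running time.* Let $j$ be in the head of $k$, and let $P$ be the set of members of $X_k$ ranked above $j$. By (2), $k$ says yes exactly when it said yes to all of $P$ and $P+j\succeq_k P$. This takes one stored flag and one comparison.

When $k$ answers a tail member $j$ by rule 2, it has heard from everyone except possibly $j$. If it has heard from $j$, then $X_k+j$ is its final menu. The other case occurs at most once for each $k$. The whole tail therefore needs at most two evaluations of $C_k$, each a scan of at most $N$ prefixes.

Readiness is tracked by a count of replies received and a pointer to the highest-ranked agent not yet heard from. The total work is $O(N)$ per agent. This proves (i).

**Proof of (ii).** Take a shortest ring $v_1,\dots,v_L$. Call $v_t$ *forward* if it ranks $v_{t-1}$ above $v_{t+1}$, and *backward* otherwise. Both ring neighbors of a backward agent lie in its tail. If all agents are backward, reversing the ring makes them all forward. So we may assume that at least one is forward.

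A *chord* is a pair $\{v_s,v_t\}$ of nonconsecutive ring agents. Say that $v_t$ is *high* for $v_s$ if $r_{v_s}(v_t)<r_{v_s}(v_{s-1})$, and *low* if $r_{v_s}(v_t)>r_{v_s}(v_{s+1})$. A high partner is ranked above both ring neighbors, and a low partner below both.

Suppose $v_t$ is not high for $v_s$ and $v_s$ is not low for $v_t$. Then $v_{s-1}\to_{v_s}v_t$ and $v_s\to_{v_t}v_{t+1}$, so $v_t,v_{t+1},\dots,v_s$ is a shorter ring. This is impossible, and the same holds with $s$ and $t$ exchanged. Hence every chord is high at both ends or low at both ends. A backward agent has no low partner.

Define utilities
$$
u_k(S)=\sum_{j\in S}w_k(j)+\beta_k(|S|),
$$
with $w_k$ strictly decreasing down the ranking of $k$, as follows.

- Off the ring, all weights are negative and $\beta_k=0$.
- If $k=v_t$ is forward, then $w_k(v_{t-1})=2$, $w_k(v_{t+1})=-1$ and $\beta_k=0$.
- If $k=v_t$ is backward, then $w_k(v_{t+1})=-1$, $w_k(v_{t-1})=-2$, and all weights above $v_{t+1}$ are positive. If $k$ has $h$ high partners, set $\beta_k(m)=4$ for $m\ge h+2$ and $\beta_k(m)=0$ otherwise.

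These preferences follow the rankings. The additive ones have limited complementarity everywhere. A backward agent always gains by adding a head member, so the condition holds vacuously on its head. The profile is admissible.

Suppose $G$ is stable. It has no link to an agent off the ring and no low chord, since one end would drop such a link. It contains every high chord, since both ends would gain by adding one.

Let $x_t$ indicate whether $\{v_t,v_{t+1}\}\in G$. A forward agent $v_t$ would drop that link, so $x_t=0$. A backward agent with exactly one ring link would drop it, so $x_t=x_{t-1}$. As some agent is forward, all $x_t$ vanish. Adding the whole ring now raises the utility of every ring agent by $1$, a contradiction. ∎

### 3.3 Consequences and sharpness

**Corollary 3.6 (One-Sided Limited Complementarity).** *Under the top agent property, suppose each agent $k$ has limited complementarity at every $j<k$. Then a stable outcome exists and can be found in time $O(N^2)$.*

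*Proof.* Take $F_k=\{k+1,\dots,N\}$. Suppose there is a ring, and let $i,k,j$ be consecutive agents on it with $j$ its smallest index. Then $k$ ranks $i$ below $j$, and $j\notin F_k$. This contradicts $i\to_k j$. ∎

For example, start with utilities satisfying the assumptions of Rasouli and Jordan. Charge each $k$ a nonnegative set-up cost if it links to any agent $j>k$. The new utilities still follow the ranking and have limited complementarity at each $j<k$, so the corollary applies.

**Corollary 3.7 (Heterogeneous Data).** *Let $d_j>0$ be data sizes and $\rho_{kj}=\rho_{jk}>0$ be relevance scores. Suppose*
$$
u_k(S)=f_k\Big(\sum_{j\in S}\rho_{kj}d_j\Big)-c_k(|S|),
$$
*where $f_k$ is strictly increasing and concave, $c_k$ is convex, and the numbers $\rho_{kj}d_j$ are distinct for each fixed $k$. Then a stable outcome exists.*

*Proof.* Let $k$ rank partners by decreasing $\rho_{kj}d_j$, with an empty tail. The marginal gain from a partner weakly decreases as the set grows and as we move down the ranking. This gives limited complementarity. Along a ring, the symmetric link score $\rho_{kj}d_kd_j$ would strictly decrease at every step, which is impossible. ∎

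Apart from those on the last agent, each requirement remaining in Corollary 3.6 is indispensable.

**Example 3.8 (One failure of limited complementarity).** Assume the common ranking and fix $j<k<N$. Choose $w_1>\dots>w_N>0$ with sum less than $1$. Set $u_k(\emptyset)=0$, and for nonempty $S$ set
$$
u_k(S)=\sum_{i\in S}w_i+g(\min S),\qquad
g(m)=\begin{cases}0&m<j,\\-w_j-w_N/2&m=j,\\-1&m>j.\end{cases}
$$
Since $g$ is nonincreasing, $u_k$ follows the ranking and rises whenever a partner is added to a nonempty set. Singletons $\{i\}$ with $i<j$ have positive utility, and sets with minimum greater than $j$ have negative utility. Thus $k$ has limited complementarity at every partner except $j$. Also $\{j,N\}\succ_k\emptyset\succ_k\{j\}$.

Give all other agents additive utilities that follow the ranking. Agent $j$ values $k$ at $2$ and $N$ at $-1$. Agent $N$ values $j$ at $2$ and $k$ at $-1$. The remaining agents value everyone negatively.

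Any link other than $\{j,k\}$ would be dropped by an additive agent, and $k$ would drop that link if it stood alone. The empty graph is blocked by the triangle on $j,k,N$. So no outcome is stable.

The running time cannot be improved by a deterministic comparison algorithm, even under the original assumptions.

**Proposition 3.9.** *Consider profiles with the top agent property and limited complementarity everywhere. A deterministic algorithm that learns preferences only by comparisons, and always finds a stable outcome, makes at least $N(N-1)/2$ comparisons in the worst case.*

*Proof.* Run the algorithm on additive utilities with positive, strictly decreasing weights. It must output the complete graph. For each $k$ and $0\le m\le N-2$, let $P_{k,m}$ be the $m$ highest-ranked members of $V_k$. With fewer than $N(N-1)/2$ comparisons, some $P_{k,m}$ occurs in no question put to $k$.

Move that set strictly to the top of $k$'s preference. The preference still follows the ranking, because the set was already the best of its size. Limited complementarity holds, because $S\succ_k S+j$ now occurs only for $S=P_{k,m}$. The algorithm receives the same answers and outputs the complete graph, which $k$ blocks. ∎

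## 4 Sharing without Rankings: The Circuit Condition

In this section we drop the rankings and take the conclusions of Lemma 3.2 as our assumptions.

### 4.1 Model

**Definition 4.1 (Dependence Pattern).** A *pattern* gives each agent $k$ an arbitrary irreflexive relation $\to_k$ on $V_k$. A preference *respects* $\to_k$ if it satisfies (P0), (P1) and (P2). Closed walks and circuits are as in Definition 3.5.

Property (P0) restricts only ties. Property (P1) says that the decision on $j$ depends only on the availability of agents $i$ with $i\to_k j$. Property (P2) says that compensating $k$ for an unwanted partner $j$ requires a new partner of that kind. Every strict preference respects the relation containing all pairs of distinct partners, by the tail case of Lemma 3.2.

Implication (3) and Lemmas 3.3 and 3.5 did not use rankings, so they remain valid.

### 4.2 Existence of stable outcomes

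**Theorem 4.1.** *Every profile respecting a given pattern has a stable outcome if and only if the pattern has no circuit.*

**Proof.** First suppose there is no circuit. There may still be closed walks, so ordered reply may stall. We instead construct the menus by induction on the pairs of agents.

Given menus $X$, call $\{k,j\}$ *linked* if $j\in C_k(X_k)$ and $k\in C_j(X_j)$. Say that $k$ *refuses* $j$ if
$$
j\in X_k\setminus C_k(X_k)\quad\text{and}\quad k\notin X_j.
$$
The pair is *settled* if it is linked, $k$ refuses $j$, or $j$ refuses $k$. These three cases are mutually exclusive. Menus $X,Y$ *agree outside* a set $E$ of unordered pairs if $j\in X_k\Leftrightarrow j\in Y_k$ whenever $\{k,j\}\notin E$.

The key step is that a refusal is never undone by its own consequences.

**Lemma 4.2.** *Let $X$ and $Y$ both settle all pairs in $E$, and let $\{a,b\}\notin E$. Suppose they agree outside $E$, except that $b\in X_a\setminus Y_a$. If $a\in X_b\setminus C_b(X_b)$, then $b$ refuses $a$ in $Y$.*

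*Proof.* We have $a\in Y_b$ and $b\notin Y_a$. Suppose for contradiction that $a\in C_b(Y_b)$. Let $D$ consist of $(b,a)$ and all $(k,j)$ such that $\{k,j\}\in E$ is linked in one of $X,Y$ while $k$ refuses $j$ in the other. No pair in $D$ has its reverse in $D$. By Lemma 3.3, it suffices to show that $D$ is self-supporting.

Take $(k,j)\in D$. Then $j$ lies in both $X_k$ and $Y_k$, and is chosen from exactly one. Put $W=C_k(X_k)\cup C_k(Y_k)$, so that $j\in W$. By (3), intersecting the two menus with $W$ changes neither choice. Apply (P1) to $X_k\cap W$ and $Y_k\cap W$. We obtain $i\in W$ with $i\to_k j$ that lies in exactly one of $X_k,Y_k$. Thus $i$ is chosen from one menu and absent from the other.

If $\{i,k\}\notin E$, then $(i,k)=(b,a)\in D$. Otherwise the pair is settled in both $X$ and $Y$. Where $k$ chooses $i$, it must be linked. Where $i$ is absent from $k$'s menu, $i$ must refuse $k$. Again $(i,k)\in D$. ∎

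**Lemma 4.3.** *For every set $E$ of pairs and all menus $Z$, there are menus that settle all pairs in $E$ and agree with $Z$ outside $E$.*

*Proof.* The claim is trivial for $E=\emptyset$. Assume it for $E$ and add a pair $\{a,b\}\notin E$. Modify $Z$ by putting $a$ and $b$ in each other's menus, and apply the hypothesis to obtain $X$. If $\{a,b\}$ is linked in $X$, we are done.

Otherwise, by symmetry, assume $a\notin C_b(X_b)$. Remove $b$ from $X_a$ and apply the hypothesis again to obtain $Y$. By Lemma 4.2, $Y$ settles $\{a,b\}$ as well. ∎

Take menus that settle all pairs. They satisfy (M1) and (M2), and no two agents are each absent from the other's menu. If their graph were blocked, Lemma 3.5 would give a self-supporting set containing no pair together with its reverse. Lemma 3.3 would then give a circuit. Hence their graph is stable.

For the converse we use the following preference. Given disjoint nonempty sets $I,O$, let $R(I,O)$ be a strict preference that lists, in order:

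1. the nonempty subsets of $I$, larger sets first;
2. the set $I\cup O$;
3. the empty set;
4. all other sets.

Its choice from $X$ is $X\cap I$, so (P0) and (P1) hold. The hypothesis of (P2) forces $T=I\cup O$, $j\in O$ and $X\cap I=\emptyset$. Thus $R(I,O)$ respects $\to_k$ whenever each $j\in O$ has some $i\in I$ with $i\to_k j$.

Given a circuit, give each agent $k$ on it the preference $R(I_k,O_k)$, where
$$
I_k=\{v_{t-1}:v_t=k\},\qquad O_k=\{v_{t+1}:v_t=k\}.
$$
These sets are disjoint because no link is repeated. Let every other agent have $\emptyset$ as its unique best set. This profile respects the pattern.

In a stable graph, agents off the circuit are isolated and $S_k\subseteq I_k$ for the rest. No pair has both $j\in I_k$ and $k\in I_j$, so the graph is empty. The agents of the circuit then block by forming all its links. ∎

**Remark 4.4.** Theorem 4.1 contains the existence statement of Theorem 3.1(i). It also recovers the forest case (compare Bando and Hirai, 2021). There, preferences are strict and every set preferred to $\emptyset$ consists of neighbors in a fixed forest. We simply relate all pairs of an agent's neighbors.

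**Remark 4.5.** If the pattern has no closed walk at all, ordered reply with rule 2 alone finds a stable outcome using $N(N-1)$ evaluations of the choice functions. In general, the recursion of Lemma 4.3 gives only an exponential bound.

### 4.3 Necessity of the assumptions on preferences

Theorem 4.1 shows that the condition on patterns is exact. The conditions on individual preferences are also exact, in the following sense.

**Proposition 4.6.** *Fix an agent $k$, a relation $\to_k$, and a preference $\succeq_k$ that does not respect it. The other agents can be given relations, and strict preferences respecting them, so that there is no closed walk and no stable outcome.*

*Proof.* In each list below, unlisted sets are worse than $\emptyset$. An *eager* agent has the list $\{k\}\succ\emptyset$, and an *idle* agent puts $\emptyset$ first. Both respect the empty relation, which we assign to them. Agents not otherwise mentioned are idle. In a stable outcome, each agent's set of partners is a best subset of itself.

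*Suppose (P0) fails at $X$.* Make the members of $X$ eager. There is no closed walk. A stable outcome would be a star at $k$ with $S_k\subseteq X$. If $S_k$ is not a best subset of $X$, then $k$ blocks with the members of a best subset. If it is, there is another best subset $T\not\subseteq S_k$. Then $T+k$ blocks, with the members of $T\setminus S_k$ gaining strictly.

*Suppose (P0) holds and (P1) fails.* Change one of the two menus into the other, one element at a time. We find $Z\ni j$ and $i\notin Z$ with $i\not\to_k j$, such that $j$ lies in exactly one of $C_k(Z)$ and $C_k(Z+i)$. Make $Z\setminus\{j\}$ eager, and introduce only $k\to_j i$ and $j\to_i k$. Give $i$ the list $\{j\}\succ\{k\}\succ\emptyset$. A stable outcome would have $S_k\subseteq Z+i$. There are two cases.

1. If $j\in C_k(Z)$, give $j$ the list $\{k\}\succ\{i\}\succ\emptyset$.
   - If $j\in S_k$, then $i$ and $j$ are not linked and $S_k\prec_k C_k(Z+i)$. So $k$ blocks with $C_k(Z+i)$.
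   - If $j\notin S_k$, then $i$ and $j$ must be linked, or they would block. Hence $S_k\subseteq Z$. Now $k$ blocks with $C_k(Z)$, where $j$ drops $i$ and gains strictly.
2. If $j\in C_k(Z+i)$, give $j$ the list $\{k,i\}\succ\{k\}\succ\emptyset$.
   - If $j\in S_k$, then $i$ and $j$ must be linked, or they would block. Hence $S_k\subseteq Z$ and $S_k\prec_k C_k(Z)$. So $k$ blocks with $C_k(Z)$.
   - If $j\notin S_k$, then $j$ is isolated. So $k$ blocks with $C_k(Z+i)$, where $j$ gains strictly.

Each of these lists respects its relation. The first partner is always chosen when available, and the decision on the second depends only on the first. The hypothesis of (P2) can arise only for the last list, with $T=\{k,i\}$ and $k$ absent from the menu.

*Suppose (P0) holds and (P2) fails at $j,X,T$.* Put $I=T\setminus X$. It is nonempty by (P0), and $i\not\to_k j$ for all $i\in I$. Make $X\setminus\{j\}$ eager. Give $j$ the preference $R(\{k\},I)$ and each $i\in I$ the preference $R(\{j\},\{k\})$. Introduce only $k\to_j i$ and $j\to_i k$ for $i\in I$.

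In a stable outcome, the members of $I$ are isolated and the graph is a star at $k$. As before, $S_k$ must be a best subset of $X$, so $j\notin S_k$ and $T\succeq_k S_k$. The coalition $T+k$ blocks by linking $k$ to exactly $T$ and also linking $j$ to all of $I$. Agent $j$ gains strictly.

In the last two constructions, any closed walk would contain consecutive agents $k,j,i,k,j$ for one of the specified agents $i$. This requires $i\to_k j$, which is false. ∎

## 5 Conclusions

For bilateral data sharing without externalities, we determined exactly which rankings and tails guarantee a strongly stable outcome. This weakens both hypotheses of Rasouli and Jordan while keeping their quadratic running time. For preferences that respect a general dependence pattern, the exact condition is the absence of circuits. Both characterizations concern a guarantee over all profiles in the class, so a particular market with a ring or circuit may still have a stable outcome. We leave open whether stable outcomes can be found in polynomial time for all patterns without circuits.
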